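\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE \bf Least Energy For Permuting A Diagonal Matrix\\ Against The Double Bracket Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stable equilibria of the isospectral flow $\dot H=[H,[H,\pi(H)]]$ are the diagonal matrices. We ask how much control energy is needed, in free time, to go from one of them to another, and whether it is best to travel through adjacent regions of attraction. In general it is not. For $n$-by-$n$ matrices, the largest factor that a direct route can save is of order $\sqrt n$. We then consider large spectra made of equally populated narrow clusters around fixed centers. If the centers satisfy a Diophantine condition, which holds for algebraic centers and for almost all centers, then moving $N$ diagonal entries to other clusters takes energy of order $N^{(\kappa+2)/(2\kappa+3)}$, where $\kappa$ is the rank over $\mathbb{Q}$ of the differences of the centers. The upper and lower bounds agree up to a constant for $\kappa\ge2$, and up to a factor of order $(\log N)^{1/5}$ for $\kappa=1$.
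\end{abstract}

\section{Introduction}

A noisy gradient flow with many local maxima is often replaced by a Markov chain on the maxima (see, for example, \cite{brockett2011}). For this to be practical, most transitions have to be discarded, and it is natural to keep those between regions of attraction that share a wall.

Chen \cite{chen} worked this out for $\dot H=[H,[H,\pi(H)]]$, where $H$ is real symmetric and $\pi(H)$ is its diagonal part. This double bracket equation \cite{brockett1991} is also known as Wegner's flow \cite{wegner}. For a generic spectrum, he showed that two diagonal matrices are adjacent exactly when they differ by an exchange of two consecutive eigenvalues. He then proposed to weigh each such transition by a minimal control energy and to drop all the others.

We ask what the dropped transitions cost. Let $E$ be the least energy that steers one diagonal matrix to another in free time, and let $K$ be the least total energy of a chain of adjacent neighbors between them. The general theory \cite{fw} places $E$ between twice the height of the barrier and $K$. We know of no better earlier estimate for this flow.

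We will show that $K\le C\sqrt n\,E$ for every spectrum, and that the order $\sqrt n$ is attained. The cheap route first builds an unstable equilibrium whose diagonal entries form a ladder across a spectral gap. It then passes indices along the ladder. A step costs the square of its length, so many short steps are cheaper than one long step.

The rungs of a ladder sit at averages of eigenvalues, and this brings in arithmetic. Fix centers $\nu_0<\cdots<\nu_r$, let $n$ be large, and put $n/(r+1)$ eigenvalues within $n^{-1/2}$ of each center. Let $\kappa$ be the dimension of the rational span of the differences $\nu_a-\nu_0$. If $N\ge 2$ entries are to change cluster, then $K$ is of order $N$ and the barrier is of order one. Under a Diophantine condition on the centers, which only the upper bounds need, we prove
\begin{align*}
cN^{3/5}(\log N)^{-1/5}\le E&\le CN^{3/5} &&(\kappa=1),\\
cN^{\frac{\kappa+2}{2\kappa+3}}\le E&\le CN^{\frac{\kappa+2}{2\kappa+3}} &&(\kappa\ge2).
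\end{align*}
For example, the exponent is $3/5$ for the centers $0,1,2$, and it is $4/7$ for the centers $0,1,\sqrt2$.

Section II defines $E$ and $K$, and section III constructs the ladders. In section IV we prove a lower bound for all spectra and find the largest possible saving. Sections V and VI give the upper and the lower bound for clustered spectra. The last section returns to the stochastic flow.

\section{Transition energy and chains of adjacent neighbors}

In this section we express the energy as a distance and estimate the cost of chains.

Let $\Lambda$ be a list $\lambda_1\le\cdots\le\lambda_n$. Repetitions are allowed, and equal eigenvalues count as different elements. Put $g_k:=\lambda_{k+1}-\lambda_k$ and $D:=\lambda_n-\lambda_1$. Let $Sym(\Lambda)$ be the manifold of real symmetric matrices with spectrum $\Lambda$. For $H=(h_{ij})$ in it, with diagonal $d=(d_1,\dots,d_n)$, define
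\[
\Psi:=\tfrac12\|d\|^2,\qquad G:=[H,\pi(H)].
\]
Norms without a subscript are Euclidean or Frobenius norms. For a permutation $\sigma$, let $s_\sigma:=\diag(\lambda_{\sigma(1)},\dots,\lambda_{\sigma(n)})$. We say that the index $i$ \textbf{carries} $\lambda_{\sigma(i)}$.

The \textbf{transition energy} $E(\sigma,\tau)$ is the infimum of $\frac12\int_0^T\|U\|^2dt$ over all $T>0$ and all skew symmetric controls $U$ that steer
\begin{equation}\label{CTRL}
\dot H=[H,[H,\pi(H)]]+[H,U]
\end{equation}
from $s_\sigma$ to $s_\tau$. This is the control problem of \cite{chen} with free final time, the noise level being absorbed into $U$.

A \textbf{path} is a solution of $\dot H=[H,\Omega]$ on a compact interval, with $\Omega$ skew symmetric and integrable. It satisfies $\|\dot H\|\le D\|\Omega\|$. For $y\in\mathbb{R}^n$ let
\[
\cD(y):=\|[H,\diag(y)]\|^2=\sum_{i,j}h_{ij}^2(y_i-y_j)^2,
\]
so that $\cD(d)=\|G\|^2$. Since $\langle y,\dot d\rangle=\langle[H,\diag(y)],\Omega\rangle$, we have $\dot\Psi=\langle G,\Omega\rangle$ and
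\begin{equation}\label{TEST}
|\langle y,\dot d\rangle|\le\sqrt{\cD(y)}\,\|\Omega\|.
\end{equation}

The \textbf{cost} of a path is $\int\|G\|\|\Omega\|dt$. Let $\rho(H,H')$ be the infimum of the costs of paths from $H$ to $H'$. This is an Agmon distance \cite{agmon}. It is a continuous pseudo-metric, invariant under conjugation by permutation matrices. Moreover $\rho(H,H')\ge|\Psi(H)-\Psi(H')|$, with equality if both points lie in the closure of one trajectory of the uncontrolled flow. The next lemma is standard for gradient systems.

\begin{lem}
$E(\sigma,\tau)=\rho(s_\sigma,s_\tau)$.
\end{lem}

\begin{proof}
We have $U=\Omega-G$, and $\Psi$ has the same value at both ends. So the energy equals $\frac12\int(\|\Omega\|^2+\|G\|^2)$, which is at least the cost. Conversely, reparametrize a given path so that $\|\Omega\|=\|G\|+\delta$. Its energy is then at most $\int(\|G\|+\delta)\|\Omega\|$. This integral does not depend on the parametrization, and it tends to the cost as $\delta\to0$.
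\end{proof}

Let $d_{(1)}\le\cdots\le d_{(n)}$ be the sorted diagonal. The Hoffman--Wielandt inequality \cite{hw}, applied to $H$ and $\pi(H)$, reads
\begin{equation}\label{HW}
\sum_j(d_{(j)}-\lambda_j)^2\le\sum_{i\ne j}h_{ij}^2=2(\max\Psi-\Psi(H)).
\end{equation}

Two entries $\lambda,\lambda'$ of a diagonal matrix can be exchanged by a planar rotation. It follows two trajectories that meet at the level $\max\Psi-\frac14(\lambda-\lambda')^2$, so it costs $\frac12(\lambda-\lambda')^2$. Following \cite{chen}, we call $\sigma$ and $\tau$ \textbf{adjacent} if they differ by an exchange of $\lambda_k$ and $\lambda_{k+1}$. In that case $E=\frac12g_k^2$. Indeed, if $g_k>0$, then every path between them has $d_{(k)}=d_{(k+1)}$ at some time, and there $\Psi\le\max\Psi-\frac14g_k^2$ by \eqref{HW}.

Let $K(\sigma,\tau)$ be the least sum of these energies along a chain of adjacent neighbors from $\sigma$ to $\tau$. Clearly $E\le K$. Define
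\[
N_k:=\#\{i:\sigma(i)\le k<\tau(i)\}.
\]
The quantity $K$ is a weighted Kendall distance \cite{fmt}, and the following is a known weighted form of the Diaconis--Graham inequality \cite{dg}.

\begin{lem}\label{KEND}
$\frac12\sum_kN_kg_k^2\le K(\sigma,\tau)\le\sum_kN_kg_k^2$.
\end{lem}

\begin{proof}
Exchanging $\lambda_k$ and $\lambda_{k+1}$ changes only $N_k$, and by at most one. This gives the lower bound. Suppose $f:=\tau\sigma^{-1}$ is not the identity. Let $b$ be least with $f(b)<b$, and let $a$ be the largest point below $b$ that $f$ moves. Then $f(b)\le a<b\le f(a)$. So exchanging $\lambda_a$ and $\lambda_b$ lowers $N_a,\dots,N_{b-1}$ by one and leaves the other $N_k$ alone. This exchange is realized by a chain that uses each of these gaps at most twice, and induction finishes the proof.
\end{proof}

\textit{Example:} Let $\Lambda=(0,0,1,1)$. From $\diag(0,0,1,1)$ to $\diag(1,1,0,0)$ we have $K\ge1$. Now take $H=vv^T+e_4e_4^T$ and move the unit vector $v$ along great circles through the directions
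\[
e_3,\quad e_2+e_3,\quad e_1+e_2+e_3,\quad e_1+e_2.
\]
Then write $I-H=vv^T+e_3e_3^T$ and move the new $v$ through
\[
e_1-e_2,\quad e_1-e_2+e_4,\quad e_1+e_4,\quad e_4.
\]
By symmetry each arc is a trajectory, run forward or backward. Hence $E\le2(\frac14+\frac1{12}+\frac1{12})=\frac56$.

\section{Ladders of equilibria}

In this section we turn the example into a general construction. For $\Lambda'\subset\Lambda$, let $\mu(\Lambda')$ be its mean and let $X(\Lambda')\subset Sym(\Lambda')$ be the set of matrices with constant diagonal. A matrix is an equilibrium if and only if $h_{ij}(d_i-d_j)=0$ for all $i,j$. So the equilibria are the direct sums, over partitions of the indices, of blocks with constant diagonal \cite{chen}. In particular $\Psi$ has finitely many critical values.

\begin{lem}\label{FLAT}
For each $H\in Sym(\Lambda)$ there is $B\in X(\Lambda)$ with $\rho(H,B)=\Psi(H)-\Psi(B)$.
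\end{lem}

\begin{proof}
The set $Z$ of all $B\in Sym(\Lambda)$ that satisfy the equality is compact, contains $H$, and is invariant under the backward flow. Let $B$ minimize $\Psi$ on $Z$. Then $B$ is an equilibrium. Suppose it has $d_i\ne d_j$. Its $ij$-th entry is zero, so small rotations in that plane give $B_l\to B$ with $\Psi(B_l)<\Psi(B)$. Choose $v<\Psi(B)$ so that $[v,\Psi(B))$ contains no critical value. For large $l$, the backward trajectory of $B_l$ reaches the level $v$ at a point $B_l'$. By the triangle inequality, every limit point of the $B'_l$ lies in $Z$. This contradicts the choice of $B$.
\end{proof}

Since the trace is fixed, $X(\Lambda)$ is the set where $\Psi$ is least. Call a list \textbf{balanced} if at least two of its elements are at most its mean, and at least two are at least its mean. Cases of the next lemma are known from frame theory \cite{cms,cns,mare}. As in \cite{mare}, we use Morse theory for $\Psi$.

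\begin{lem}\label{CONN}
If $\Lambda$ is balanced, then $X(\Lambda)$ is connected and $\rho$ vanishes between any two of its points.
\end{lem}

\begin{proof}
Let $H\notin X(\Lambda)$ be an equilibrium, split into blocks according to the distinct values of its diagonal. Take an orthonormal basis in which both $H$ and $\pi(H)$ are diagonal, with entries $\lambda^a$ and $\mu^a$. If $\Omega$ vanishes on the diagonal blocks, then $\pi([H,\Omega])=0$, and the second derivative of $\Psi(e^{-t\Omega}He^{t\Omega})$ at $t=0$ is
\[
-\sum_{a,b}(\lambda^a-\lambda^b)(\mu^a-\mu^b)\Omega_{ab}^2.
\]
So the index of $H$ is at least the number of pairs with $\mu^a<\mu^b$ and $\lambda^a<\lambda^b$. Any two blocks supply such a pair.

Suppose there is only one pair $(a,b)$. Then there are two blocks. The remaining eigenvalues in the block of $a$ are at least $\lambda^b$, and those in the block of $b$ are at most $\lambda^a$. If neither block is a singleton, then $\mu^a\ge\frac12(\lambda^a+\lambda^b)\ge\mu^b$, which is false. If the block of $b$ is a singleton, then $\lambda^b>\mu(\Lambda)$. All eigenvalues but one then exceed the mean, so $\Lambda$ is not balanced. The other case is symmetric. Hence the index is at least two.

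Fix $\delta>0$ and take a Morse function $f$ that is $C^2$-close to $\Psi$. By compactness, its critical points in $\{\Psi\ge\min\Psi+\delta\}$ have index at least two. Let $v$ be a regular value of $f$ near $\min\Psi+2\delta$. The connected manifold $Sym(\Lambda)$ arises from $\{f\le v\}$ by attaching cells of dimension at least two, so $\{f\le v\}$ is connected. It contains $X(\Lambda)$ and lies in $\{\Psi\le\min\Psi+3\delta\}$. As $\delta$ is arbitrary, $X(\Lambda)$ is connected.

Any two points of a compact connected real algebraic set are joined in it by an arc of finite length. In $X(\Lambda)$ such an arc costs nothing, since $G=0$.
\end{proof}

\begin{lem}\label{EXCH}
Let $H$ be a direct sum of blocks with constant diagonal. Suppose two of the blocks have sizes $q',q''$ and spectra $\Lambda',\Lambda''$, with $\Lambda'\cup\Lambda''$ balanced. If the permutation matrix $P$ moves only indices of these two blocks, then
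\[
\rho(H,P^THP)\le\min(q',q'')\,(\mu(\Lambda')-\mu(\Lambda''))^2.
\]
\end{lem}

\begin{proof}
Keep the other blocks at rest, so that they contribute nothing to $G$. By lemma \ref{FLAT}, the distance from the sum of the two blocks to $X(\Lambda'\cup\Lambda'')$ is
\[
\frac{q'q''}{2(q'+q'')}(\mu(\Lambda')-\mu(\Lambda''))^2.
\]
The same is true after conjugation by $P$. Now apply lemma \ref{CONN}.
\end{proof}

Let $\Gamma_-,\Gamma_+\subset\Lambda$ be disjoint. A \textbf{ladder} of step $\Delta$ between them is a sequence of disjoint nonempty subsets $\Lambda_1,\dots,\Lambda_J$ of $\Lambda$, called \textbf{rungs}, with the following property. For any singletons $\Lambda_0\subset\Gamma_-$ and $\Lambda_{J+1}\subset\Gamma_+$ outside the rungs, and for $0\le j\le J$, the list $\Lambda_j\cup\Lambda_{j+1}$ is balanced and $|\mu(\Lambda_j)-\mu(\Lambda_{j+1})|\le\Delta$. The rungs may meet $\Gamma_\pm$. The \textbf{size} of the ladder is $M:=\sum_{j=1}^J\#\Lambda_j$.

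\begin{theorem}[Exchange along a ladder]\label{LADD}
Suppose $\Gamma_-$ and $\Gamma_+$ have $N$ elements each and are joined by such a ladder. For every $\sigma$ there is a $\tau$ in which the indices that carried $\Gamma_\mp$ carry $\Gamma_\pm$, all other indices keep their eigenvalues, and
\[
E(\sigma,\tau)\le3MD^2+2(N+M)(J+1)\Delta^2.
\]
\end{theorem}

\begin{proof}
Use lemma \ref{FLAT} to turn each rung into a block with constant diagonal. The variance of a rung is at most $D^2/4$, so this costs at most $MD^2/8$ in total. Color the indices in the rungs red. Among the remaining indices, color those carrying $\Gamma_-$ red and those carrying $\Gamma_+$ blue.

As long as a red singleton block carries an element of $\Gamma_-$ and a blue one carries an element of $\Gamma_+$, make one of these moves by lemma \ref{EXCH}:
\begin{enumerate}
\item exchange that red index with a blue index of the first rung;
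\item exchange that blue index with a red index of the last rung;
\item for consecutive rungs of sizes $q',q''$, exchange $\lceil\min(q',q'')/2\rceil$ red indices of the earlier one with blue indices of the later one.
\end{enumerate}
If the first two moves are unavailable, then the first rung is all red and the last is all blue. The third move is then available after the last rung that is at least half red. A move costs at most $2\Delta^2$ for each red index it advances. There are at most $N+M$ red indices, and each advances at most $J+1$ times. So the process stops, having cost at most $2(N+M)(J+1)\Delta^2$.

The numbers of moves of the first two kinds differ by at most $M$. Each side began with between $N-M$ and $N$ colored singletons, and one side has been used up. Hence at most $2M$ colored singletons were never moved.

Make the rungs diagonal again, at cost at most $MD^2/8$. An index now carries an eigenvalue of the required kind unless it began in a rung, ended in a rung, or is one of these unmoved singletons. That leaves at most $4M$ wrong indices. For each wrong index, some other wrong index carries an eigenvalue that suits it. So at most $4M$ planar exchanges, each of cost at most $D^2/2$, correct them all.
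\end{proof}

\section{The largest saving over adjacent neighbors}

In this section $c$ and $C$ denote positive absolute constants, which may change from line to line.

To bound the cost from below, we want to apply \eqref{TEST} to the indicator vector of the indices that cross a gap. This vector varies too fast where diagonal entries are crowded. We therefore average it over the pools of an isotonic regression \cite{bbbb}.

\begin{lem}\label{POOL}
Let $u:[0,T]\to[0,1]^n$ be absolutely continuous. Suppose $u(0),u(T)\in\{0,1\}^n$ have exactly $k$ zeros each, and $N$ coordinates go from $0$ to $1$. Let $M\ge1$ be an integer. Call a set $I$ of indices \textbf{inner} at time $t$ if, outside $I$, at least $k-M$ coordinates of $u(t)$ equal $0$ and at least $n-k-M$ equal $1$. Then there is a measurable $y:[0,T]\to[0,1]^n$ such that
\begin{equation}\label{GAIN}
\int_0^T\langle y,\dot u\rangle dt\ge N/2,
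\end{equation}
and such that, whenever $y$ is not constant on an inner set $I$,
\begin{equation}\label{SPREAD}
\max_{i\in I}u_i-\min_{i\in I}u_i\ge\frac{\#I}{8M}.
\end{equation}
\end{lem}

\begin{proof}
Let $b_j$ be the number $(j-k)/(4M)$ truncated to $[-\frac14,\frac14]$. Sort $u$ and put $v_j:=u_{(j)}-b_j$. Let $z_1\le\cdots\le z_n$ be the successive slopes of the greatest convex minorant of $j\mapsto v_1+\cdots+v_j$, $0\le j\le n$. Call $j$ a break if $z_j<z_{j+1}$. At a break the minorant touches the graph. So for $a\le j<a'$, the mean of $v_a,\dots,v_j$ is less than the mean of $v_{j+1},\dots,v_{a'}$.

In particular $u_{(j)}<u_{(j+1)}$ at a break. The breaks therefore cut the indices into ordered pools, however ties are ranked. On each pool, $z$ equals the mean of $v$.

Mark the $N$ coordinates that go from $0$ to $1$, and let $F(u)$ be the sum of $z_j$ over the ranks of the marked indices. This is a Lipschitz function of $u$. At both ends of the path, $v_j\le\frac14$ for $j\le k$ and $v_j\ge\frac34$ for $j>k$, so the same holds for $z_j$. Thus $F$ increases by at least $N/2$.

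Let $y_i$ be the fraction of marked indices in the pool of $i$. On the set of times with given ordered pools, $y$ is constant and $F(u)-\langle y,u\rangle$ is constant. There are finitely many such sets, so $\frac{d}{dt}F(u)=\langle y,\dot u\rangle$ almost everywhere. This proves \eqref{GAIN}.

If $I$ is inner, we can rank ties so that its least and greatest ranks $a,a'$ lie in $[k-M,k+M]$, where $b_j$ is linear. If $y$ is not constant on $I$, there is a break $j$ with $a\le j<a'$. Comparing the two means gives $u_{(a')}-u_{(a)}\ge(a'-a+1)/(8M)$.
\end{proof}

Recall from \cite{chen} that $\Lambda$ is \textbf{strongly disjoint} if no two disjoint nonempty subsets have the same mean. Such spectra are dense.

\begin{theorem}[Largest saving]\label{SQRT}
For every $\Lambda$ and all $\sigma,\tau$,
\begin{equation}\label{UNIV}
E(\sigma,\tau)\ge c\sum_k\sqrt{N_k}\,g_k^2,
\end{equation}
and so $K\le C\sqrt n\,E$. Conversely, for every $n\ge2$ there are a strongly disjoint $\Lambda$ and $\sigma\ne\tau$ with $K\ge c\sqrt n\,E$.
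\end{theorem}

\begin{proof}
Take a path from $s_\sigma$ to $s_\tau$. For $g_k>0$, let $\alpha_k(t)$ be the supremum of $\sum_i\psi(d_i)\dot d_i$ over the $1$-Lipschitz functions $\psi$ that are constant on each side of $[\lambda_k,\lambda_{k+1}]$. A sum of such functions, one for each gap, is $1$-Lipschitz. So \eqref{TEST} gives $\sum_k\alpha_k\le\|G\|\|\Omega\|$. It suffices to show that $A_k:=\int\alpha_k\ge c\sqrt{N_k}g_k^2$. After an affine change of the spectrum we may assume that the gap is $[0,1]$.

Fix a smooth $f:\mathbb{R}\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac13,\infty)$. The sum $\sum_if(d_i)$ starts at $k$, and its derivative is at most $C\alpha_k$ in absolute value. So, with $M:=\lfloor CA_k\rfloor+1$, at least $k-M$ entries $d_i$ are below $\frac13$ at all times. Likewise at least $n-k-M$ are above $\frac23$.

Fix a smooth nondecreasing $\phi$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Apply lemma \ref{POOL} to $u_i=\phi(d_i)$. Two indices with $d_i,d_j\in[\frac13,\frac23]$ form an inner set, so $y_i\ne y_j$ implies $|d_i-d_j|\ge c/M$. At each time there is thus a $CM$-Lipschitz function $\chi:\mathbb{R}\to[0,1]$ with $y_i=\chi(d_i)$ for all these indices. The function $\chi\phi'$ is $CM$-Lipschitz and vanishes outside the gap, so $\langle y,\dot u\rangle\le CM\alpha_k$. By \eqref{GAIN}, $N_k\le C(A_k+1)A_k$. Since $N_k$ is an integer, \eqref{UNIV} follows. Lemma \ref{KEND} and $N_k\le n$ then give $K\le C\sqrt nE$.

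For the converse we may take $n$ large, because $K\ge E$. Let $J=\lfloor\sqrt n\rfloor$. For $1\le j\le J$, let $\Lambda_j$ consist of two copies of each of the numbers $j/(J+1)\pm2$. Divide the other $n-4J$ eigenvalues as evenly as possible between $0$ and $1$. Perturb all eigenvalues by less than $1/n$ to make $\Lambda$ strongly disjoint. The $\Lambda_j$ form a ladder of size $4J$ and step $3/J$ between $N=\lfloor n/2\rfloor-2J$ eigenvalues near $0$ and $N$ eigenvalues near $1$. Theorem \ref{LADD} gives a pair with $E\le C\sqrt n$, and lemma \ref{KEND} gives $K\ge cn$ for this pair.
\end{proof}

\section{Ladders for a clustered spectrum}

The last example had spare eigenvalues placed for the purpose. In this section the rungs have to be mixed from a few fixed values.

Fix centers $\nu=(\nu_0<\cdots<\nu_r)$ with $r\ge1$, and let $\gamma$ be the least distance between two of them. From now on, constants and the meaning of ``large'' depend only on $\nu$. Let $n$ be a large multiple of $r+1$, so that $w:=n^{-1/2}\le\gamma/12$. We say that $\Lambda$ is \textbf{clustered at $\nu$} if it has $n/(r+1)$ eigenvalues within $w$ of each center. Such a spectrum may be strongly disjoint. Given $\sigma$ and $\tau$, let $N$ be the number of indices that carry eigenvalues of different clusters in $s_\sigma$ and $s_\tau$.

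The \textbf{rank} $\kappa$ of $\nu$ is the dimension over $\mathbb{Q}$ of the span of the $\nu_a-\nu_0$. We call $\nu$ \textbf{Diophantine} if
\[
\Big|\sum_ak_a\nu_a\Big|\ge c\|k\|^{-\kappa}
\]
for all $k\in\mathbb{Z}^{r+1}$ with $\sum k_a=0$ and $\sum k_a\nu_a\ne0$. This is automatic if $\kappa=1$. It holds for almost all $\nu$, with $\kappa=r$, by the Borel--Cantelli lemma. It also holds if the centers are algebraic, since Schmidt's theorem \cite{schmidt} then gives the inequality with any exponent greater than $\kappa-1$ in place of $\kappa$.

We need Khinchine's flatness theorem (see, for example, \cite{barvinok}) and the dual form of the large sieve \cite{mv}.

\begin{fact}\label{FACT}
(a) If a convex body in $\mathbb{R}^l$ contains no integer point, then some nonzero integer linear form varies on it by at most a constant that depends only on $l$.

(b) If $\theta_1,\dots,\theta_P$ are $\delta$-separated modulo $1$, then for $Y\ge1$,
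\[
\sum_{1\le h\le Y}\Big|\sum_{p=1}^Pe^{2\pi ih\theta_p}\Big|^2\le(Y+1/\delta)P.
\]
\end{fact}

For two centers, the next lemma is essentially the bound of Kruyswijk and Meijer on sums of smallest denominators \cite{km}. See \cite{marklof} for a lattice approach to related problems.

\begin{lem}\label{NET}
Let $\nu$ be Diophantine and let $Q$ be a large integer. Cut $[\nu_0,\nu_r]$ into $Q^{\kappa+1}$ intervals of equal length $\eta$. To each interval one can assign a list of centers, containing each of $\nu_0$ and $\nu_r$ at least twice and with mean within $\eta$ of the interval, so that the total length of the lists is at most $CQ^{\kappa+2}$.
\end{lem}

\begin{proof}
Normalize $\nu_0=0$ and $\nu_r=1$. Choose centers $\omega_1,\dots,\omega_{\kappa-1}$ that, together with $1$, are independent over $\mathbb{Q}$. For $x\in[0,1]$, let $m(x)$ be the least length of a list of centers that contains $0$ and $1$ and has mean within $\eta$ of $x$. Lists of zeros and ones show that $m(x)\le1/\eta$. It suffices to prove $\int_0^1m\le CQ$. Indeed, we can then pick in each interval a point where $m$ is at most its average, and double the list of that point.

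Let $C_0\ge1$ be the constant of fact \ref{FACT}(a) in dimension $\kappa+1$. For $T\ge Q$ put $B:=(T\eta)^{-1/\kappa}$, so that $B\le T$. We claim that if $B>C_0$, then
\begin{equation}\label{TAIL}
|\{x:m(x)>2T\}|\le CB/T=C(Q/T)^{1+1/\kappa}.
\end{equation}
The condition on $B$ holds for $T\le c/\eta$. Since $m\le1/\eta$, integrating \eqref{TAIL} then gives $\int m\le CQ$.

To prove \eqref{TAIL}, we may discard the $x$ within $(\kappa+1)B/T$ of $0$ or $1$. Consider the body of all $(q,p,b)\in\mathbb{R}\times\mathbb{R}\times\mathbb{R}^{\kappa-1}$ with
\[
T\le q\le2T,\quad0\le b_i\le B,\quad|p+b\cdot\omega-qx|\le B^{-\kappa}.
\]
An integer point in it has $p\ge1$ and $q-p-\sum b_i\ge1$. Take $p$ ones, $b_i$ copies of $\omega_i$, and zeros to make up a list of length $q$. Its mean is within $B^{-\kappa}/T=\eta$ of $x$.

So if $m(x)>2T$, the body has no integer point. Fact \ref{FACT}(a) then gives integers $h,h_0,\dots,h_{\kappa-1}$, not all zero, with
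\[
2|h|B^{-\kappa}+T|hx-h_0|+B\sum_{i\ge1}|h\omega_i-h_i|\le C_0.
\]
As $T\ge B>C_0$, we have $h\ne0$, and we may take $h>0$. A given $h$ serves a set of $x$ of measure at most $2C_0/T$. It remains to show that at most $CB$ positive integers $h\le C_0B^\kappa$ have $\dist(h\omega_i,\mathbb{Z})\le C_0/B$ for all $i$.

This is clear if $\kappa=1$. Otherwise take the numbers $k\cdot\omega$ with integers $0\le k_i\le B/(6\kappa C_0)$. There are $P\ge cB^{\kappa-1}$ of them, and they are $cB^{-\kappa}$-separated modulo $1$ because $\nu$ is Diophantine. For each $h$ in question, all terms $e^{2\pi ihk\cdot\omega}$ have real part at least $\frac12$. By fact \ref{FACT}(b), the number of such $h$ is at most $CB^\kappa/P\le CB$.
\end{proof}

\begin{lem}\label{UPPER}
If $\nu$ is Diophantine and $\Lambda$ is clustered at $\nu$, then $E(\sigma,\tau)\le C(1+N^{(\kappa+2)/(2\kappa+3)})$.
\end{lem}

\begin{proof}
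Once all indices are in the right clusters, at most $n$ planar exchanges finish the job, at total cost at most $2nw^2=2$. If $N$ is bounded, $N$ planar exchanges put the indices in the right clusters. So assume that $N$ is large, and apply lemma \ref{NET} with $Q=\lceil N^{1/(2\kappa+3)}\rceil$.

Since $N\le n$, we have $w\le\eta$ and $CQ^{\kappa+2}\le n/(r+1)$. Hence the lists can be realized by disjoint subsets of $\Lambda$, each with mean within $2\eta$ of its interval. For $a<b$, take in order the subsets whose intervals lie in $[\nu_a+5\eta,\nu_b-5\eta]$. They form a ladder of step $10\eta$ between any subsets of clusters $a$ and $b$. Indeed, each union in the definition has mean in $[\nu_a+\eta,\nu_b-\eta]$, and it contains two eigenvalues at most $\nu_0+\eta$ and two at least $\nu_r-\eta$. By theorem \ref{LADD}, an exchange of at most $N$ indices from each of the two clusters costs at most
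\[
C(Q^{\kappa+2}+NQ^{-\kappa-1})\le CN^{(\kappa+2)/(2\kappa+3)}.
\]

Now take $a=0,\dots,r-1$ in turn. For each $b>a$, exchange the indices in cluster $b$ that are destined for cluster $a$ with equally many indices in cluster $a$ that are destined elsewhere. These $r(r+1)/2$ exchanges put every index in its cluster.
\end{proof}

\section{The transition energy for a clustered spectrum}

In this section we show that no path does much better. Here $\Lambda$ is clustered at $\nu$, and $\nu$ need not be Diophantine. The idea is that a small group of diagonal entries, located away from all short averages of centers, has to be coupled to the rest of the matrix. This keeps $\|G\|$ from being small. The proof has three parts.

\subsubsection*{1. Traces of principal submatrices}
Let $\Sigma_q$ be the set of sums of $q$ centers, with repetitions allowed. The differences $\nu_a-\nu_0$ generate a free abelian group of rank $\kappa$, so $\#\Sigma_q\le Cq^\kappa$. The next proof uses the argument behind Temple's inequality \cite{temple}.

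\begin{lem}\label{TRACE}
For $H\in Sym(\Lambda)$ and a set $I$ of $q$ indices,
\[
\dist\Big(\sum_{i\in I}d_i,\Sigma_q\Big)\le qw+\frac4\gamma\sum_{i\in I,\,j\notin I}h_{ij}^2.
\]
\end{lem}

\begin{proof}
Let $v$ be a unit eigenvector, with eigenvalue $\mu$, of the principal submatrix on $I$, and extend it by zeros. Then $Hv=\mu v+v'$ with $v'$ supported outside $I$. If $\mu$ is farther than $w$ from all centers, then it lies in an interval $(p,p')=(\nu_a+w,\nu_{a+1}-w)$, which contains no eigenvalue of $H$. So
\[
0\le\langle(H-p)v,(H-p')v\rangle=\|v'\|^2-(\mu-p)(p'-\mu).
\]
The larger of the last two factors is at least $\gamma/4$. In all cases, therefore, $\mu$ is within $w+4\|v'\|^2/\gamma$ of a center. Sum over an orthonormal eigenbasis of the submatrix.
\end{proof}

Put $\delta_q(z):=\dist(qz,\Sigma_q)$. Let $\ell(Q):=\log Q$ if $\kappa=1$, and $\ell(Q):=1$ if $\kappa\ge2$.

\begin{lem}\label{GOOD}
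Let $Y$ be the middle third of the interval between two consecutive centers. There is a constant $\beta>0$ such that, for each integer $Q\ge3$, the following hold for all $z$ in a subset of $Y$ of measure at least $|Y|/2$.

(a) $\delta_q(z)\ge\beta Q^{-\kappa}$ for $1\le q\le Q$.

(b) Suppose $q\le Q$, and $c_0,\dots,c_q\ge0$ satisfy $c_j+c_{j'}\ge\delta_{j'-j}(z)$ for all $j<j'$. If $c_{j_0}$ is a smallest one, then
\[
\sum_{j\ne j_0}1/c_j\le C\ell(Q)Q^\kappa.
\]
\end{lem}

\begin{proof}
The bound on $\#\Sigma_q$ gives
\begin{equation}\label{MEAS}
|\{z:\delta_q(z)<t\}|\le Cq^{\kappa-1}t.
\end{equation}
Let $\kappa\ge2$. We require $\delta_q(z)\ge\beta Q^{-\kappa}(Q/q)^{3/2}$ for all $q\le Q$. By \eqref{MEAS} this excludes measure at most $C\beta$, which is less than $|Y|/2$ for small $\beta$. Among the $m+1$ smallest $c_j$, two have subscripts at most $Q/m$ apart. So the $(m+1)$-th smallest is at least $\frac12\beta Q^{-\kappa}m^{3/2}$, and (b) follows by summing over $m\ge1$.

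Let $\kappa=1$. For small $\beta$, condition (a) excludes measure at most $|Y|/4$. On the remaining set, \eqref{MEAS} gives $\int dz/\delta_q(z)\le C\log Q$. By Markov's inequality, $\sum_{q\le Q}1/\delta_q(z)\le CQ\log Q$ outside a further set of measure at most $|Y|/4$. Now (b) follows from $c_j\ge\frac12\delta_{|j-j_0|}(z)$.
\end{proof}

\subsubsection*{2. Smoothing the diagonal}
A strongly coupled diagonal entry can be moved far by a small rotation. We slow it down by averaging it over the indices to which it is coupled. Scalar functions are applied to vectors entry by entry.

\begin{lem}\label{SMOOTH}
For every path and every $0<\eta<1$, there is an absolutely continuous $x(t)\in\mathbb{R}^n$ with
\begin{equation}\label{XD}
\begin{gathered}
\|x-d\|_\infty\le\gamma/12,\qquad\|x-d\|^2\le\|G\|^2/\eta,\\
\cD(x)\le4\|G\|^2,
\end{gathered}
\end{equation}
and with the following property at almost every time. If $\xi=\psi(x)+e$, where $\psi$ is $1/\eta$-Lipschitz, $|\psi|\le1$ and $\|e\|_\infty\le1$, then
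\begin{equation}\label{XDOT}
|\langle\xi,\dot x\rangle|\le C\big(\|G\|/\eta+\sqrt\eta\,\|e\|\big)\|\Omega\|.
\end{equation}
\end{lem}

\begin{proof}
Let $L$ be the graph Laplacian with $\langle y,Ly\rangle=\cD(y)$, and let $R:=(1+L/\eta)^{-1}$. The maximum principle gives $\|Ry\|_\infty\le\|y\|_\infty$. By the spectral theorem, neither $R$ nor $1-R$ increases $\cD$, and
\[
\cD(Ry)\le\eta\|y\|^2,\qquad\|y-Ry\|^2\le\cD(y)/\eta.
\]
Put $\tilde x:=Rd$ and $x:=d+\chi(\tilde x-d)$, where $\chi$ is the truncation to $[-\gamma/12,\gamma/12]$. The seminorm $\sqrt{\cD}$ is not increased by $\chi$, so \eqref{XD} holds.

Differentiating $(1+L/\eta)\tilde x=d$ gives, for any vector $y$ and $\zeta:=Ry$,
\[
\langle y,\dot{\tilde x}\rangle=\langle\zeta,\dot d\rangle-\frac2\eta\sum_{i,j}h_{ij}\dot h_{ij}(\zeta_i-\zeta_j)(\tilde x_i-\tilde x_j).
\]
The sum is at most $2\|y\|_\infty\|\dot H\|\sqrt{\cD(\tilde x)}$ in absolute value. With \eqref{TEST} we obtain
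\begin{equation}\label{TILDE}
|\langle y,\dot{\tilde x}\rangle|\le\big(\sqrt{\cD(Ry)}+C\|y\|_\infty\|G\|/\eta\big)\|\Omega\|.
\end{equation}

Let $S:=\{i:|\tilde x_i-d_i|\ge\gamma/12\}$, so that $\#S\le C\|G\|^2/\eta$. Let $\xi'$ agree with $\xi$ on $S$ and vanish elsewhere. Then $\|\xi'\|\le C\|G\|/\sqrt\eta$, and at almost every time
\[
\langle\xi,\dot x\rangle=\langle\xi',\dot d\rangle+\langle\xi-\xi',\dot{\tilde x}\rangle.
\]
The first term is at most $D\|\xi'\|\|\Omega\|$ in absolute value. For the second, use \eqref{TILDE} together with
\begin{align*}
\sqrt{\cD(R(\xi-\xi'))}&\le\sqrt{\cD(\psi(x))}+\sqrt\eta\,(\|e\|+\|\xi'\|)\\
&\le C\|G\|/\eta+\sqrt\eta\,\|e\|.
\end{align*}
This proves \eqref{XDOT}.
\end{proof}

\subsubsection*{3. Counting windows}
We now combine these tools with lemma \ref{POOL}.

\begin{lem}\label{LOWER}
If $N$ is large and $\ell:=\ell(N)$, then
\[
E(\sigma,\tau)\ge c\,\ell\,(N/\ell^2)^{(\kappa+2)/(2\kappa+3)}.
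\]
\end{lem}

\begin{proof}
Each gap is crossed by equally many indices in the two directions. So some gap $(\lambda_k,\lambda_{k+1})$ between consecutive clusters has $N_k\ge N/(2r)$. Let $Y$ be the middle third between the two centers, take $\beta$ from lemma \ref{GOOD}, and set
\[
Q:=\lfloor(N/\ell^2)^{1/(2\kappa+3)}\rfloor,\qquad\eta:=\frac{\beta}{8\ell Q^{\kappa+1}}.
\]
For large $N$ we have $w\le N^{-1/2}\le\eta$. Both $Q/\eta$ and $N\eta$ are at least $c\ell Q^{\kappa+2}$. It therefore suffices to show that the cost $A$ of any path from $s_\sigma$ to $s_\tau$ satisfies
\begin{equation}\label{GOAL}
A\ge c\min(Q/\eta,N\eta).
\end{equation}

Choose $p\ge c/\eta$ points $z$ as in lemma \ref{GOOD} whose \textbf{windows} $(z-2\eta,z+2\eta)$ are disjoint and lie in $Y$. Define $\phi$ by $\phi(-\infty)=0$ and
\[
\phi'(v)=\frac1{p\eta}\sum_z\max(0,1-|v-z|/\eta).
\]
Then $\phi$ rises from $0$ to $1$, by $1/p$ in each window. Its derivative is bounded by $C$ and is $C/\eta$-Lipschitz. Take $x$ from lemma \ref{SMOOTH} and put $u:=\phi(x)$. At both ends of the path $x=d$, so lemma \ref{POOL} applies, with $N_k$ coordinates going from $0$ to $1$. Let $y$ be the function it gives for $M:=\lfloor pQ/8\rfloor\ge cQ/\eta$.

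If $2A\ge(\gamma/12)^2M$, then \eqref{GOAL} holds. Assume the contrary. Since $\max\Psi-\Psi\le A$ along the path, \eqref{HW} shows that at each time $|d_{(j)}-\lambda_j|\le\gamma/12$ for all but at most $M$ ranks $j$. An index of such a rank has $x_i$ within $\gamma/4$ of the center nearest to $\lambda_j$. So at least $k-M$ entries of $x$ lie to the left of $Y$, and at least $n-k-M$ lie to the right. Hence each set
\[
W_z:=\{i:|x_i-z|<2\eta\}
\]
is inner.

Fix a time. Call a window \textbf{mixed} if $y$ is not constant on $W_z$ and some $x_i$ is within $\eta$ of $z$. By \eqref{SPREAD}, a mixed window has $\#W_z\le8M/p\le Q$. We claim that
\begin{equation}\label{COUNT}
\#\{\text{mixed windows}\}\le\frac{C\|G\|^2}{Q\eta^3}.
\end{equation}

A mixed window with $\sum_{W_z}|x_i-d_i|>Q\eta$ contributes at least $Q\eta^2$ to $\|x-d\|^2$. By \eqref{XD}, the number of these windows obeys \eqref{COUNT}.

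Consider any other mixed window, and let $q:=\#W_z$. Order $W_z$ by the values $x_i$. These values cut the window into intervals of lengths $l_0,\dots,l_q\ge0$, which sum to $4\eta$ and are each at most $3\eta$. Let $V_j$ consist of the first $j$ indices of $W_z$ and all indices with $x_i\le z-2\eta$. Put
\[
c_j:=\sum_{a\in V_j,\,b\notin V_j}h_{ab}^2.
\]
For $j<j'$, apply lemma \ref{TRACE} to $I=V_{j'}\setminus V_j$. The sum $\sum_Id_i$ is within $3Q\eta$ of $(j'-j)z$, so
\[
\delta_{j'-j}(z)\le4Q\eta+\tfrac4\gamma(c_j+c_{j'}).
\]
By lemma \ref{GOOD}(a), $4Q\eta\le\frac12\delta_{j'-j}(z)$. So lemma \ref{GOOD}(b) applies to the numbers $8c_j/\gamma$. The Cauchy--Schwarz inequality gives
\[
\eta^2\le\Big(\sum_{j\ne j_0}l_j\Big)^2\le C\ell Q^\kappa\sum_jl_j^2c_j,
\]
and therefore $\sum_jl_j^2c_j\ge cQ\eta^3$.

Sum the last inequality over these windows. If $h_{ab}^2$ occurs in $c_j$, then the corresponding interval lies between $x_a$ and $x_b$. The intervals do not overlap, so the total coefficient of $h_{ab}^2$ is at most $(x_a-x_b)^2$. The sum is thus at most $\cD(x)\le4\|G\|^2$, which proves \eqref{COUNT}.

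Finally, $\langle y,\dot u\rangle=\langle\xi,\dot x\rangle$ with $\xi_i:=y_i\phi'(x_i)$. On each window where $W_z$ is nonempty and $y$ is constant, let $\psi$ be $\phi'$ times that constant. Let $\psi=0$ elsewhere. Then $\psi$ is bounded by $C$ and is $C/\eta$-Lipschitz. The vector $e:=\xi-\psi(x)$ has entries bounded by $C$ and is supported on the mixed windows, so $\|e\|^2\le C\|G\|^2/\eta^3$ by \eqref{COUNT}. Applying \eqref{XDOT} to $\xi/C$, we get
\[
\langle y,\dot u\rangle\le C\|G\|\|\Omega\|/\eta
\]
almost everywhere. By \eqref{GAIN}, $N_k\le CA/\eta$. This proves \eqref{GOAL}.
\end{proof}

\begin{theorem}[Energy for a clustered spectrum]\label{MAIN}
Let $\nu$ have rank $\kappa$, let $n$ be large, and let $\Lambda$ be clustered at $\nu$. Suppose $N\ge2$ indices change cluster between $s_\sigma$ and $s_\tau$. Then $cN\le K(\sigma,\tau)\le CN$, and
\[
E(\sigma,\tau)\ge
\begin{cases}
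cN^{3/5}(\log N)^{-1/5}&\text{if }\kappa=1,\\
cN^{(\kappa+2)/(2\kappa+3)}&\text{if }\kappa\ge2.
\end{cases}
\]
If $\nu$ is Diophantine, then also
\[
E(\sigma,\tau)\le CN^{(\kappa+2)/(2\kappa+3)}.
\]
The constants depend only on $\nu$.
\end{theorem}

\begin{proof}
The bounds on $K$ follow from lemma \ref{KEND}, since the gaps inside the clusters contribute at most $n(r+1)(2w)^2\le C$. The lower bound on $E$ is lemma \ref{LOWER} for large $N$, and follows from \eqref{UNIV} for bounded $N$. The upper bound is lemma \ref{UPPER}.
\end{proof}

\textit{Remark:} For $\kappa=1$ the theorem determines the exponent but not the exact order. We do not know whether the factor $(\log N)^{-1/5}$ can be removed. It enters only through lemma \ref{GOOD}(b).

\section{Application to the stochastic double bracket flow}

Let $\Lambda$ be strongly disjoint and let $\Omega_{ij}:=e_ie_j^T-e_je_i^T$. In Stratonovich form, the stochastic flow of \cite{chen} is
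\[
dH=[H,[H,\pi(H)]]dt+\epsilon\sum_{i<j}[\Omega_{ij},H]\circ d\omega_{ij},
\]
with independent standard Brownian motions $\omega_{ij}$. By the Freidlin--Wentzell theorem \cite{fw}, its paths on $[0,T]$ satisfy a large deviation principle with speed $\epsilon^{-2}$. The rate of a path is the least value of $\frac14\int\|U\|^2$ over the controls that produce it in \eqref{CTRL}.

Start at $s_\sigma$, and let $P$ be the probability that $H(T)$ is within $\delta$ of $s_\tau$. Waiting at $s_\sigma$ is free and $\rho$ is continuous. Hence
\[
\lim_{\delta\to0}\lim_{T\to\infty}\limsup_{\epsilon\to0}\,2\epsilon^2\log P=-E(\sigma,\tau),
\]
and the same holds with $\liminf$.

Now take a continuous time Markov chain that jumps only between adjacent neighbors, with the correct exponential rates $\exp(-(g_k^2+o(1))/(4\epsilon^2))$. For its transition probability at a fixed time, the corresponding limit is $-K(\sigma,\tau)$. So the chain has the right exponent for adjacent pairs, but for other pairs it can underestimate the probability by an exponentially large factor. By theorem \ref{SQRT}, the worst ratio of the two exponents is of order $\sqrt n$. For clusters at $0,1,\sqrt2$, theorem \ref{MAIN} shows that the ratio is of order $N^{3/7}$.

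These statements concern rare transitions in bounded time, with $n$ fixed as $\epsilon\to0$. They do not address typical behavior over exponentially long times, where the heights of the barriers are what matter.

\end{document}
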